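\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\MoV}{\mathsf{MoV}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\fex}{\widehat{\mathrm{ex}}}

\title{Election Control with Unconvertible Voters Is Inapproximable\\ on Undirected Paths, Even with an Unlimited Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a manipulator who seeds a social network with positive and negative messages on several candidates in order to raise the expected margin of victory of her own. Castiglioni, Ferraioli, Landriani and Gatti proved that this problem is inapproximable on directed networks whenever voters who rank her candidate last cannot be converted, and asked about undirected networks. Under the same hypothesis, we prove inapproximability on a single undirected path with edge probabilities $1/2$ and $1$, even for algorithms that may ignore the budget. With $n$ voters, it is $\mathsf{NP}$-hard to tell whether $n^{\varepsilon}$ messages can raise the expected margin by $n^{1-\varepsilon}$, or no number of messages can raise it at all. The gap cannot be made linear on paths: for a fixed number of candidates, we achieve additive error $\varepsilon n$ in polynomial time on networks of bounded treewidth. When the budget is enforced, a linear gap does occur on undirected networks of maximum degree three.
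\end{abstract}

\section{Introduction}
A political campaign on social media does not have to persuade anybody to support its candidate. Under plurality voting it may be enough to divide the opposition, by moving votes from the strongest rival to a weaker one. It is therefore important to know on which networks such a campaign can be planned efficiently.

\citet{wv} studied election control under the independent cascade model of \citet{kkt}, and gave constant approximations for the margin of victory when all seeds send the same message. \citet{coro} treated scoring rules, and \citet{amd} proved inapproximability for multi-winner elections. The work closest to ours is that of \citet{cflg}, who allow messages of both signs on every candidate. Their main theorem says that, if no messages can take the manipulator's candidate from the last position of a ranking to the first, then no approximation is possible unless $\mathsf P=\mathsf{NP}$. The proof encodes set cover in a directed graph, with the budget bounding the size of the cover. For undirected graphs they show that greedy algorithms fail, note a partial hardness result that needs both seeding costs and weighted votes, and leave the general question open. The later journal paper \citep{jair} adopts a different model, in which voters have numerical scores and repeated messages add up. Its general inapproximability theorem again uses a directed set cover instance. It also shows that computing an optimal campaign is $\mathsf{NP}$-hard on lines, and observes that seeding in that model is trivial if the budget is unlimited.

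One might expect undirected networks to be easier. They admit better approximations for influence maximization \citep{kl}, and a path has no room for a set system. Our hardness has a different source, namely risk. Suppose that rival $c_1$ leads rival $c_2$ by two votes, and that the manipulator can move a group of eleven voters from $c_1$ to $c_2$ and a group of ten in the opposite direction. Doing both levels the rivals and gains one vote. If the second move fails with probability $q$, however, the expected gain is only $1-10q$. With many uncertain moves, the manipulator must arrange for their failures to offset one another. We show that this is hard, and that more messages do not help.

\paragraph{Our Contribution.}
We work in the model of \citet{cflg}, with unit costs, unweighted votes and any fixed number of candidates. Under the hypothesis of their inapproximability theorem, Theorem~\ref{thm:path} strengthens its conclusion as follows.
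\begin{center}
\begin{tabular}{l|l|l}
 & \citet{cflg} & Theorem~\ref{thm:path}\\ \hline
network & directed graph & undirected path\\
no-instances: no gain is possible & within the budget & with any number of messages\\
yes-instances: gain at least & $1$ & $n^{1-\varepsilon}$, with $n^{\varepsilon}$ messages
\end{tabular}
\end{center}
The first two rows are the substance of the result, and the third follows by scaling. In particular, this answers the question on undirected graphs.

We then examine how far the theorem can be pushed. Its edge probabilities are $1/2$ and $1$; if all probabilities are $1$, undirected instances can be solved exactly (Proposition~\ref{prop:det}). A gap linear in $n$ is impossible on networks of bounded treewidth, where we give an additive approximation scheme (Theorem~\ref{thm:scheme}). For the budgeted problem, a linear gap does hold on undirected networks of maximum degree three (Theorem~\ref{thm:linear}). Finally, we carry the hardness on paths over to bribed seeds and, for specific revision rules, to messages of one sign only.

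Several ingredients have earlier origins. A forced move that overshoots and must be compensated, and a large group of voters that keeps additional candidates out of play, both appear in the reduction of \citet{cflg}. Our balancing problem is a form of stochastic load balancing on two machines \citep[see][]{gkns}, and its analysis uses the identity behind the energy distance \citep{sr}. Theorem~\ref{thm:linear} rests on the $\mathsf{APX}$-hardness of undirected influence maximization, due to \citet{st}. Theorem~\ref{thm:scheme} uses the idea of \citet{ld} of replacing a utility function by a short exponential sum. Dynamic programs that evaluate influence on graphs of bounded width are given by \citet{nn} and \citet{pozar}.

\section{The Model}
The candidates are $C=\{c_0,\dots,c_\ell\}$. The manipulator supports $c_0$, and we call the others \emph{rivals}. The $n$ voters are the nodes of a directed graph whose arcs have rational probabilities in $(0,1]$. Each voter $v$ has a ranking $\pi_v$ of $C$ and votes for its first candidate.

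A \emph{message} is a pair $(c,+)$ or $(c,-)$ with $c\in C$. A \emph{campaign} $I$ gives each voter $v$ a set $I(v)$ of messages to send, at most one per candidate. Voters with $I(v)\neq\emptyset$ are \emph{seeds}. The \emph{cost} of $I$ is $\sum_v|I(v)|$, and $I$ is \emph{feasible} if its cost is at most the budget $B$. The \emph{live graph} $H$ keeps every arc independently with its probability. Let $J(v)$ be the set of voters from which $v$ is reachable in $H$, including $v$. Then $v$ receives the set of messages $\bigcup_{u\in J(v)}I(u)$.

A network is \emph{undirected} if its arcs come in opposite pairs of equal probability, called edges. One may let the two arcs of an edge be live independently, or decide both with one coin. The two conventions give different joint distributions of votes. All our proofs hold for both.

The \emph{margin of victory} $\MoV(I,H)$ is the final number of votes of $c_0$ minus the largest final number of votes of a rival. The \emph{gain} $\Delta(I)$ is $\E_H[\MoV(I,H)]$ minus the initial margin. We write $\OPT$ for the largest gain of a feasible campaign. A $\rho$-approximation is a feasible campaign of gain at least $\rho\cdot\OPT$.

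\paragraph{Ranking Revision Functions.}
A voter with ranking $\pi$ who receives the set $R$ adopts the ranking $\phi(\pi,R)$ and votes for its first candidate, denoted $\vote(\pi,R)$. Both $\ell$ and $\phi$ are fixed throughout. Of the properties that \citet{cflg} require of $\phi$, we need only the following.
\begin{itemize}
\item[(P1)] Opposite messages on the same candidate cancel, and without messages the ranking is unchanged. A lone message $(c,+)$ swaps $c$ with the candidate just above, if there is one. A lone message $(c,-)$ swaps $c$ with the candidate just below, if there is one.
\item[(P2)] If $\vote(\pi,R)=c$ and $\pi'$ is obtained from $\pi$ by moving $c$ up, then $\vote(\pi',R)=c$.
\end{itemize}

\section{General Results}
Let $\Pi$ be the set of the $\ell!$ rankings in which $c_0$ is last. We state the hypothesis of \citet{cflg} in the form in which their proof uses it.

\begin{definition}\label{def:lcm}
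The pair $(\phi,|C|)$ is \emph{not least-candidate manipulable} if $\vote(\pi,R)\neq c_0$ for every $\pi\in\Pi$ and every message set $R$.
\end{definition}

By (P1), this implies $\ell\geq2$. Two rankings in $\Pi$ have a special role:
\[
\alpha=c_1\succ c_2\succ c_3\succ\dots\succ c_\ell\succ c_0,\qquad
\beta=c_2\succ c_1\succ c_3\succ\dots\succ c_\ell\succ c_0 .
\]
The lone message $(c_2,+)$ makes voters of both types vote for $c_2$, and $(c_2,-)$ makes both vote for $c_1$. A \emph{block} is a path whose edges all have probability $1$. All voters of a block receive the same messages.

\subsection{Inapproximability Results}

\begin{theorem}\label{thm:path}
Let $(\phi,|C|)$ be not least-candidate manipulable, and fix $\varepsilon\in(0,1)$. Consider instances in which the network is an undirected path with probabilities in $\{1/2,1\}$ and $B\leq n^{\varepsilon}$. It is $\mathsf{NP}$-hard to distinguish between the following cases:
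\begin{itemize}
\item[(a)] $\OPT\geq n^{1-\varepsilon}$;
\item[(b)] $\Delta(I)\leq0$ for every campaign $I$, whatever its cost.
\end{itemize}
Moreover, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a campaign of positive gain on all instances in case (a), even if it may ignore the budget.
\end{theorem}

The proof needs three lemmas. The first provides the problem we reduce from. An instance of \emph{triple splitting} consists of three partitions $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of $\{1,\dots,m\}$, with $r$ parts in total. A \emph{splitting} is a vector $s\in\{-1,+1\}^m$ that sums to zero on each of these parts.

\begin{lemma}\label{lem:split}
Deciding whether a splitting exists is $\mathsf{NP}$-hard, even when $m\geq8$ is even and $r<2m$.
\end{lemma}
\begin{proof}
It is $\mathsf{NP}$-hard to decide whether the vertices of a 3-uniform hypergraph can be given values $\pm1$ so that no triple is constant \citep{lovasz}. For each triple $\{x,y,z\}$, take a new $\pm1$ variable $w$ and write the equation $x+y+z+w=0$. The system is solvable exactly when the required values exist.

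For each occurrence $o$ of a variable in an equation, create elements $o^+$ and $o^-$. Let $\nu(o)$ be the next occurrence of the same variable, in cyclic order. The parts of $\mathcal P_1$ are the pairs $\{o^+,o^-\}$, and those of $\mathcal P_2$ are the pairs $\{o^-,\nu(o)^+\}$. Each equation gives two parts of $\mathcal P_3$: its four elements $o^+$ and its four elements $o^-$. The first two partitions force all elements $o^+$ of a variable to have one sign and all its elements $o^-$ to have the other. The third then expresses the equations. Finally, $m$ is a multiple of $8$ and $r=5m/4$.
\end{proof}

Fix such an instance. Number its parts $A_1,\dots,A_r$, listing first those of $\mathcal P_1$, then those of $\mathcal P_2$, then those of $\mathcal P_3$. Let $t_{i1}<t_{i2}<t_{i3}$ be the numbers of the parts that contain $i$. Set $W=2m$, and let $q=2^{-k}$, where $k$ is the least integer with $q\leq2^{-11}m^{-5}$.

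Call $s\in\{-1,+1\}^m$ \emph{balanced} if $\sum_is_i=0$. Every splitting is balanced. For balanced $s$, define independent random variables $\xi_i,Y_i$ as follows. The variable $\xi_i$ is $1$ with probability $q$ and $0$ otherwise. The variable $Y_i$ equals $t_{ij}$ with probability $2^{-j}$, for $j=1,2,3$. With the remaining probability $1/8$, it equals $W$ if $s_i=+1$ and $(m+1)W$ if $s_i=-1$. Let
\[
Z=\sum_{i=1}^m s_i\xi_iY_i,\qquad f(s)=\E|Z| .
\]
Note that $\sum_iY_i\leq m(m+1)W\leq3m^3$ always. The next lemma shows that $f$ recognizes splittings through its term of order $q^2$.

\begin{lemma}\label{lem:risk}
One can compute in polynomial time an integer multiple $\theta$ of $q^2/256$, with $0<\theta\leq1/(512m^2)$, such that every balanced $s$ satisfies
\begin{align*}
f(s)&\leq\theta-q^2/256+m^5q^3 &&\text{if $s$ is a splitting,}\\
f(s)&\geq\theta+q^2/256-m^5q^3 &&\text{otherwise.}
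\end{align*}
\end{lemma}
\begin{proof}
For $1\leq t\leq W$, let $F_\pm(t)=\sum_{i:s_i=\pm1}\Pr(Y_i\geq t)$. Put $F=F_++F_-$ and $D=F_+-F_-$. Neither $F$ nor $a=\sum_i\E Y_i$ depends on the balanced vector $s$. Define
\[
\theta=qa-\frac{q^2}{2}\sum_{t=1}^WF(t)^2+\frac{q^2}{256}.
\]
Since $8a$ and $8F(t)$ are integers, $\theta$ is a multiple of $q^2/256$. From $m\leq a\leq3m^3$ and $\sum_tF(t)^2\leq2m^3$ we get $0<\theta\leq4m^3q\leq1/(512m^2)$.

Let $Z_\pm=\sum_{i:s_i=\pm1}\xi_iY_i$. Then $f(s)=qa-2\,\E\min(Z_+,Z_-)$. Since $Y_i\leq W$ when $s_i=+1$,
\[
Q:=\sum_{i:s_i=+1}\ \sum_{j:s_j=-1}\E\min(Y_i,Y_j)=\sum_{t=1}^WF_+(t)F_-(t)=\frac14\sum_{t=1}^W\bigl(F(t)^2-D(t)^2\bigr)\leq\frac{m^3}{2}.
\]
The minimum of $Z_+$ and $Z_-$ is zero if $\sum_i\xi_i\leq1$. The event $\sum_i\xi_i=2$ contributes $q^2(1-q)^{m-2}Q$ to its expectation, which lies between $q^2Q-m^4q^3/2$ and $q^2Q$. The event $\sum_i\xi_i\geq3$ has probability at most $m^3q^3/6$, and $Z_+\leq m^2$, so it contributes at most $m^5q^3/6$. Therefore $|f(s)-qa+2q^2Q|\leq m^5q^3$, that is,
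\begin{equation}\label{eq:expansion}
\Bigl|f(s)-\theta+\frac{q^2}{256}-\frac{q^2}{2}\sum_{t=1}^WD(t)^2\Bigr|\leq m^5q^3 .
\end{equation}
For $r<t\leq W$ we have $D(t)=\frac18\sum_is_i=0$. If the part numbered $t$ comes from $\mathcal P_j$, then $D(t)-D(t+1)=2^{-j}\sum_{i\in A_t}s_i$. Hence $D$ vanishes identically if and only if $s$ is a splitting. Otherwise $\sum_tD(t)^2\geq1/64$, because $8D(t)$ is an integer. Both bounds now follow from \eqref{eq:expansion}.
\end{proof}

The third lemma provides voters whom the manipulator cannot afford to disturb. Suppose we are given a set of at most $\kappa$ voters with rankings $\alpha$ or $\beta$, called the \emph{core}, and integers $0\leq T\leq\kappa$, $\Gamma\geq2\kappa$ and $M\geq1$. Enumerate $\Pi$ as $\pi_0,\dots,\pi_{\ell!-1}$ and set $\Lambda=2\ell\Gamma$. We add the following blocks.
\begin{itemize}
\item There are $M$ \emph{walls}. Each has $\Lambda(M+1)^j$ voters with ranking $\pi_j$, for every $j$. Let $\omega$ be the total number of wall voters, and let $L=4\omega$.
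\item There is one \emph{ballast}. For each rival $c$, it has a group of voters who share one ranking of $\Pi$ headed by $c$. The group sizes are chosen so that core, walls and ballast together initially give $L+T$ votes to $c_1$, $L-T$ votes to $c_2$, and $L$ votes to each other rival.
\end{itemize}
Each ballast group has at least $L-T-\omega-\kappa\geq3\omega-\Gamma$ voters. The \emph{excess} $\ex$ of an outcome is the largest number of votes that a rival gets from core, walls and ballast, minus $L$. By Definition~\ref{def:lcm}, these $\ell L$ voters always vote for rivals, so $\ex\geq0$.

\begin{lemma}\label{lem:wall}
In every outcome in which a wall or ballast voter changes her vote, $\ex>\Gamma$.
\end{lemma}
\begin{proof}
Suppose that $\ex\leq\Gamma$. The tallies of the rivals sum to $\ell L$, so each is within $\ell\Gamma$ of $L$. Each ballast group votes unanimously, and two groups together have at least $6\omega-2\Gamma>L+\Gamma$ voters. Thus there is a permutation $\sigma$ of the rivals such that the group of $c$ votes for $\sigma(c)$.

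Compare the initial tally of $c$ with the final tally of $\sigma(c)$. They differ by at most $\ell\Gamma+T$, their ballast parts are equal, and their core parts differ by at most $\kappa$. So their wall parts differ by at most $\ell\Gamma+T+\kappa<\Lambda$. Being multiples of $\Lambda$, the wall parts are equal. If $n_j\in\{0,\dots,M\}$ is the number of walls whose $\pi_j$-voters vote for $\sigma(c)$, this reads
\[
\sum_jn_j(M+1)^j=\sum_{j:\ \pi_j\text{ is headed by }c}M(M+1)^j .
\]
Expansions in base $M+1$ are unique. Hence every wall voter who initially voted for $c$ now votes for $\sigma(c)$.

Let $R$ be the set received by some wall, and let $d$ be a rival. Take $\pi\in\Pi$ headed by $\sigma^{-1}(d)$, so that $\vote(\pi,R)=d$. Moving $d$ to the top gives a ranking $\pi'\in\Pi$ with $\vote(\pi',R)=d$, by (P2). But $\pi'$ is headed by $d$, so $\vote(\pi',R)=\sigma(d)$. Thus $\sigma$ is the identity, and no wall or ballast voter has changed her vote.
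\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
We reduce from triple splitting. Let $U$ be a multiple of $256/q^2$, to be fixed at the end, and let $T=\theta U$. This is an integer with $0<T\leq U/2$. The core consists of a \emph{lever} and $m$ \emph{chains}.
\begin{itemize}
\item The lever is a block of $T+m^3U$ voters with ranking $\alpha$.
\item Chain $i$ consists of four blocks, joined in order by three edges of probability $1/2$. In units of $U$ voters, their composition is
\[
\begin{array}{c|cccc|c}
 &\text{first}&\text{second}&\text{third}&\text{fourth}&\text{total}\\ \hline
\alpha& t_{i1}&t_{i2}-t_{i1}&t_{i3}-t_{i2}&W-t_{i3}&W\\
\beta& t_{i1}&t_{i2}-t_{i1}&t_{i3}-t_{i2}&(m+1)W-t_{i3}&(m+1)W
\end{array}
\]
\end{itemize}
The core has $T+(3m^3+4m^2)U\leq\kappa:=4m^3U$ voters. We add walls and ballast with $M=m+1$ and $\Gamma=20m\kappa$.

A \emph{short connector} is a path of $k$ edges of probability $1/2$, and a \emph{long connector} is a path of $3k$ such edges. Their inner nodes, called \emph{relays}, have ranking $c_0\succ c_1\succ\dots\succ c_\ell$. The network is the path
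\[
\text{lever}\overset{\text{long}}{\longleftrightarrow}\text{wall}\overset{\text{short}}{\longleftrightarrow}\text{chain }1\overset{\text{long}}{\longleftrightarrow}\text{wall}\overset{\text{short}}{\longleftrightarrow}\cdots\overset{\text{short}}{\longleftrightarrow}\text{chain }m\overset{\text{long}}{\longleftrightarrow}\text{wall}\longleftrightarrow\text{ballast},
\]
where the last link is an edge of probability $1$, and each chain has its first block on the left. The budget is $B=6m+3$.

Every connector joins a wall to a core block. We call it \emph{open} if all its arcs pointing away from the wall are live. This has probability $q$ for a short connector and $q^3$ for a long one. A core block is \emph{exposed} if it is reachable from a wall in $H$.

Only relays can vote for $c_0$, and initially all of them do. The initial excess is $T$. Hence every campaign satisfies
\begin{equation}\label{eq:gain}
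\Delta(I)\leq T-\E[\ex],
\end{equation}
with equality if no relay ever changes her vote. We show that a campaign of positive gain exists if and only if there is a splitting.

\medskip\noindent\textbf{(If)}
Let $s$ be a splitting. One voter of the lever sends $(c_2,+)$. In each block of chain $i$, one voter sends the message on $c_2$ with sign $s_i$. In each wall, one voter sends $(c_2,+)$ and another sends $(c_2,-)$. The cost is $1+4m+2(m+1)=B$.

By (P1), relays, walls, ballast and exposed blocks keep their votes. The lever votes for $c_2$ unless it is exposed. An unexposed block of chain $i$ votes for $c_2$ if $s_i=+1$, and for $c_1$ if $s_i=-1$. If no block is exposed, the net transfer from $c_1$ to $c_2$ is
\[
T+m^3U+\tfrac m2WU-\tfrac m2(m+1)WU=T,
\]
so every rival has $L$ votes.

Let $\xi_i$ indicate that the short connector of chain $i$ is open. Consider the blocks of chain $i$ that are reachable from its first block, and let $Y_iU$ be their number of $\alpha$-voters if $s_i=+1$, and of $\beta$-voters if $s_i=-1$. These variables have the joint distribution used to define $f(s)$. If no long connector is open, then $c_1$ has $L+UZ$ votes and $c_2$ has $L-UZ$, so $\ex=U|Z|$. In any case $\ex\leq T+\kappa\leq2\kappa$. By Lemma~\ref{lem:risk} and the choice of $q$,
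\[
\E[\ex]\leq Uf(s)+2\kappa(m+1)q^3\leq U\bigl(f(s)+2m^5q^3\bigr)\leq T-\frac{q^2U}{512}.
\]
Since \eqref{eq:gain} holds with equality, $\OPT\geq q^2U/512$.

\medskip\noindent\textbf{(Only if)}
Let $I$ be a campaign of any cost with $\Delta(I)>0$, so that $\E[\ex]<T$. We compute a splitting from $I$ in four steps.

\smallskip\noindent\emph{Step 1: exposed blocks may be assumed to keep their votes.}
Define the \emph{frozen outcome} by restoring the initial votes of walls, ballast and exposed blocks, and leaving all other votes as they are. Its excess $\fex$ lies in $[0,2\kappa]$. We claim that $\E[\fex]\leq\E[\ex]$.

Let $\mathcal B$ be the event that some wall or ballast voter changes her vote. For a core block $b$, let $\mathcal B_b$ be the event that $b$ is exposed and one of its voters changes her vote. Each set $J(v)$ is an interval of the path. For an interval $J$ and a voter $v\in J$, writing $p(e)$ for the probability of edge $e$,
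\[
\Pr\bigl(J(v)=J\bigr)=\prod_{e\text{ inside }J}p(e)\prod_{e\text{ leaving }J}\bigl(1-p(e)\bigr)
\]
under both conventions for undirected edges. This expression does not depend on $v$. Now fix $v\in b$. The event $\mathcal B_b$ says that $J(v)$ belongs to a certain family of intervals. Each of them contains one of the at most two walls nearest to $b$ on either side, and the messages sent from it change the vote of type $\alpha$ or of type $\beta$. Every wall contains both types. So if such an interval is the set $J(w)$ of a voter $w$ of that wall, then $\mathcal B$ occurs. Summing over the intervals for each of the two walls gives $\Pr(\mathcal B_b)\leq2\Pr(\mathcal B)$.

There are $4m+1$ core blocks, and $\ex=\fex$ outside $\mathcal B\cup\bigcup_b\mathcal B_b$. Moreover, $\ex\geq0$ always, and $\ex>\Gamma$ on $\mathcal B$ by Lemma~\ref{lem:wall}. Thus
\[
\E[\ex]-\E[\fex]\geq\Gamma\Pr(\mathcal B)-2\kappa(8m+3)\Pr(\mathcal B)\geq0 .
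\]
We conclude that $\E[\fex]<T$.

\smallskip\noindent\emph{Step 2: the lever.}
The \emph{segment} of a chain, or of the lever, consists of its own edges and those of its connectors. The frozen votes of a chain, or of the lever, depend only on the arcs of its segment. Different segments are independent.

The lever votes unanimously. Suppose its frozen vote is $c_1$. Then all frozen tallies differ from the initial ones by multiples of $U$. Either $c_1$ still has at least $L+T$ votes, or another rival has gained at least $U$ and has at least $L-T+U\geq L+T$. So $\fex\geq T$. If the lever votes for $c_j$ with $j\geq3$, then again $\fex\geq T$, since $c_j$ has no core votes to lose.

Hence the frozen vote of the lever is $c_2$ with positive probability, and $\E[\fex]<T$ holds conditionally on this event. From now on we condition on it, which does not affect the segments of the chains. Before the changes in the chains are counted, $c_1$ has $L-m^3U$ votes, $c_2$ has $L+m^3U$, and the other rivals have $L$.

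\smallskip\noindent\emph{Step 3: every chain has a sign.}
We sample the segments of the chains in two stages. First we draw $H_0$, conditioned on none of their connectors being open. Then we select each connector independently, with probability $q$ if short and $q^3$ if long, and redraw the arcs of each selected connector conditioned on its being open. The resulting graph $H$ has the correct distribution.

No chain block is exposed in $H_0$. Moreover, a chain block that is not exposed in $H$ receives the same messages in $H$ as in $H_0$. Indeed, a redrawn connector can matter to the block only if the block is reachable from the core end of that connector, and then it is exposed.

Let $X_i\in\mathbb Z^\ell$ be the change in the rivals' tallies caused by chain $i$ under $H_0$. These vectors are independent. Let $z$ be the vector that moves $m^3U$ votes from $c_2$ to $c_1$, let $\mathcal N$ be the event $\sum_iX_i\neq z$, and let $\gamma=\Pr(\mathcal N)$. Independently of $H_0$, no connector is selected with probability at least $1-2mq\geq1/2$. If this happens and $\mathcal N$ occurs, then the frozen tallies are congruent to $L$ modulo $U$, have average $L$, and are not all equal. Therefore
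\begin{equation}\label{eq:miss}
\E[\fex\cdot\mathbf 1_{\mathcal N}]\geq\gamma U/2 .
\end{equation}
In particular, $\gamma<2\theta\leq1/(256m^2)$.

By independence, $1-\gamma\leq\max_x\Pr(X_i=x)$ for every $i$. So $X_i$ takes one value $x_i$ with probability at least $1-\gamma$. The event $\mathcal A$ that $X_i=x_i$ for all $i$ has probability at least $1-m\gamma>\gamma$. It follows that $\sum_ix_i=z$, and that $\mathcal A$ and $\mathcal N$ are disjoint.

With probability at least $1/64>\gamma$, all six arcs between the blocks of chain $i$ are live. Thus $x_i$ is the effect of a single message set $R_i$ on the whole chain. The coordinates of $x_i$ for $c_3,\dots,c_\ell$ are nonnegative and sum to zero over $i$, so they vanish. Hence $\vote(\alpha,R_i)$ and $\vote(\beta,R_i)$ lie in $\{c_1,c_2\}$. By (P2), if the former is $c_2$, then so is the latter. Three possibilities remain: the whole chain votes for $c_2$, the whole chain votes for $c_1$, or nobody in it changes her vote. Let $n_+$ and $n_-$ count the chains of the first two kinds. The equation $\sum_ix_i=z$ gives $(m+1)Wn_--Wn_+=m^3$, or equivalently
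\[
n_+-m/2=(m+1)(n_--m/2).
\]
The left side has absolute value at most $m/2$, so $n_+=n_-=m/2$. Set $s_i=+1$ for the chains of the first kind and $s_i=-1$ for those of the second. Then $s$ is balanced.

\smallskip\noindent\emph{Step 4: the signs form a splitting.}
The vector $X_i$ determines how many votes chain $i$ gives to each rival. So, on $\mathcal A$, every voter of chain $i$ votes under $H_0$ for $c_2$ if $s_i=+1$, and for $c_1$ if $s_i=-1$. In the frozen outcome under $H$, unexposed blocks vote in the same way, and exposed blocks cast their initial votes. Define $\xi_i$, $Y_i$ and $Z$ from $s$ and $H$ as in the (If) part. Then $\fex=U|Z|$ whenever $\mathcal A$ occurs and no long connector is selected.

The variables $Y_i$ and the event $\mathcal A$ are determined by $H_0$, while the $\xi_i$ are independent of $H_0$. Hence $\E[\,|Z|\mid H_0]\leq3m^3q$, and the complement of $\mathcal A$ contributes at most $m\gamma\cdot3m^3q\leq\gamma/2$ to $\E|Z|$. The event that a long connector is selected contributes at most $mq^3\cdot3m^3\leq2m^5q^3$. Together with \eqref{eq:miss}, this yields
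\[
\theta>\frac{\E[\fex]}{U}\geq\frac\gamma2+\Bigl(f(s)-\frac\gamma2-2m^5q^3\Bigr)=f(s)-2m^5q^3 .
\]
Since $3m^5q^3<q^2/256$, Lemma~\ref{lem:risk} shows that $s$ is a splitting. The segment of a chain has only $4k+3=O(\log m)$ uncertain edges. We can therefore compute each $x_i$, and thus $s$, from $I$ in polynomial time by enumeration.

\medskip
It remains to choose $U$. We have $1/q\leq2^{12}m^5$ and $\omega\leq\Lambda(m+2)^{\ell!}$, and there are $O(m\log m)$ relays. Hence $n\geq U$, and there is an integer $g\geq2$, depending only on $\ell$, such that
\begin{equation}\label{eq:size}
q^2U/512\geq n/m^{g}
\end{equation}
for every admissible $U$. Take $U=(256/q^2)\,m^{\lceil g/\varepsilon\rceil}$. The instance has polynomial size and $m^g\leq n^\varepsilon$, so $B\leq m^2\leq n^\varepsilon$. Case (a) holds if a splitting exists, and case (b) holds otherwise. The last assertion of the theorem follows because a campaign of positive gain yields a splitting in polynomial time.
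\end{proof}

\begin{remark}
Under the Exponential Time Hypothesis, there is $\delta>0$ such that triple splitting cannot be solved in time $2^{O(m^\delta)}$. Taking $U=(256/q^2)\,2^{\lceil m^\delta\rceil}$ in \eqref{eq:size}, we see that under this hypothesis polynomial-time algorithms fail even when case (a) promises a gain of $n/(\log_2 n)^{g/\delta}$ from a polylogarithmic budget.
\end{remark}

If we allow degree three and enforce the budget, the gap becomes a constant fraction of the electorate.

\begin{theorem}\label{thm:linear}
Let $(\phi,|C|)$ be not least-candidate manipulable. There is $\delta>0$ such that it is $\mathsf{NP}$-hard to distinguish $\OPT\geq\delta n$ from $\OPT=0$ on undirected, possibly disconnected, networks of maximum degree three.
\end{theorem}
\begin{proof}
There is a rational $\gamma\in(0,1)$ for which the following is $\mathsf{NP}$-hard \citep{ak,cc}: given a cubic graph with $N$ nodes and an integer $h$, decide whether its independence number is at least $h$ or at most $h-\gamma N$. We may assume that $\gamma N\leq h\leq N$ and that $N$ is large.

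Give every edge probability $p=\gamma/9$. For a set $S$ of $h$ nodes, let $e(S)$ be the number of edges inside $S$, and let $\chi(S)$ be the number of nodes reachable from $S$ in the live graph. A node outside $S$ with $d$ neighbors in $S$ is reached with probability at least $dp-3p^2$. It is reached with probability at most $dp+6p^2$, since only six paths of length two end at it. Hence
\[
-3p^2N\leq\E\chi(S)-h-p\bigl(3h-2e(S)\bigr)\leq6p^2N .
\]
Set $x=\lceil h+3ph-2p\gamma N+6p^2N\rceil\geq0$. In the first case, an independent set $S$ has $\E\chi(S)\geq x+p\gamma N-1$. In the second case $e(S)\geq\gamma N$ for all $S$, so any $h$ or fewer nodes reach at most $x$ nodes in expectation.

The core consists of the cubic graph, whose voters have ranking $\beta$, and a lever block of $2N+x$ voters with ranking $\alpha$. Add a wall and a ballast with $\kappa=3N+x$, $T=N$, $\Gamma=2\kappa$ and $M=1$. There are no edges between these four pieces, and $B=h+1$. Then $n=O(N)$ and $\Delta(I)=N-\E[\ex]$.

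In the first case, send $(c_2,+)$ in the lever and $(c_2,-)$ from each node of $S$. Then $\ex=N+x-\chi(S)$, and the gain is at least $p\gamma N-1=\Omega(n)$.

In the second case, suppose that a feasible campaign has positive gain. The votes in the three blocks are deterministic. By Lemma~\ref{lem:wall}, wall and ballast keep their votes. The lever must vote for $c_2$, as otherwise the rival it votes for has at least $L+N$ votes. This uses a message, so the set $S$ of seeds in the cubic graph has at most $h$ nodes. Then $c_2$ has at least $L+N+x-\chi(S)$ votes, and the gain is at most $\E\chi(S)-x\leq0$, a contradiction.
\end{proof}

\subsection{Approximation Results}
We now show that, unless $\mathsf P=\mathsf{NP}$, the linear gap of Theorem~\ref{thm:linear} cannot be obtained on paths or trees. The results of this subsection hold for every ranking revision function.

\begin{theorem}\label{thm:scheme}
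Fix $(\phi,|C|)$, an integer $w$ and $\varepsilon>0$. On directed or undirected networks whose underlying graph has treewidth at most $w$, a feasible campaign of gain at least $\OPT-\varepsilon n$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $\lambda=1-1/(2n)$. If candidate $c$ ends with $n_c$ votes, put $z_c=\lambda^{n_c}\in[1/2,1]$. Then
\[
\MoV=\frac{\Psi(z)}{\ln(1/\lambda)},\qquad\text{where}\quad\Psi(z)=\min_{c\neq c_0}\ln z_c-\ln z_{c_0}\quad\text{and}\quad\frac{1}{\ln(1/\lambda)}\leq2n .
\]
The function $\Psi$ is continuous on $[1/2,1]^C$ and does not depend on the instance. By the Weierstrass theorem, it is within $\varepsilon/8$ of a fixed polynomial $\sum_ab_a\prod_cz_c^{a(c)}$ with rational coefficients. For each of its exponent vectors $a$, define
\[
\mu_a(I)=\E\prod_v\lambda^{a(\text{final vote of }v)} .
\]
Then $\E[\MoV]$ is within $\varepsilon n/4$ of $\sum_ab_a\mu_a(I)/\ln(1/\lambda)$. Fix a rational $\delta>0$ with $\delta\sum_a|b_a|\leq\varepsilon/4$. We will compute a list of feasible campaigns, with their values $\mu_a$, such that every feasible campaign agrees with some member of the list up to $\delta$ in each $\mu_a$. The member that maximizes $\sum_ab_a\mu_a$ then loses at most $2\cdot\varepsilon n/4+2n\cdot\varepsilon/4=\varepsilon n$.

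\smallskip\noindent\emph{Tables.}
Compute a nice tree decomposition of width at most $w$, with $N=O(n)$ nodes and empty root and leaf bags \citep{bodlaender,cygan}. Each inner node introduces a voter, introduces an edge, forgets a voter, or joins two children. Opposite arcs are introduced together. For a node $y$, let $V_y$ be the voters forgotten and $E_y$ the arcs introduced in its subtree. All arcs incident to $V_y$ lie in $E_y$. A \emph{partial campaign} at $y$ assigns messages to the voters of $V_y$.

The live arcs in $E_y$ determine an \emph{interface} $\sigma$. It records which bag voters reach which others, and which messages reach each bag voter from seeds in $V_y$. Let $R=(R_u)$ assign a message set to each bag voter $u$. The \emph{$R$-vote} of $v\in V_y$ is her vote when only the live arcs in $E_y$ are used and, in addition to the partial campaign, each bag voter $u$ emits $R_u$. The \emph{table} of the partial campaign has the entries
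\[
\Phi(a,\sigma,R)=\E\Bigl[\mathbf 1\{\text{the interface is }\sigma\}\prod_{v\in V_y}\lambda^{a(R\text{-vote of }v)}\Bigr]\in[0,1].
\]
Their number is bounded by a constant $K$. At the root, the table lists the values $\mu_a$.

Fix the messages sent by the voters outside $V_y$. The interface and the live arcs outside $E_y$ determine what all these voters receive, including the sets $R_u$ received in the bag. For this $R$, the $R$-votes in $V_y$ are the true votes. As the arcs outside $E_y$ are independent of those inside,
\begin{equation}\label{eq:context}
\mu_a=\sum_{\sigma,R}\Phi(a,\sigma,R)\,\psi(a,\sigma,R),
\end{equation}
where the coefficients $\psi\in[0,1]$ do not depend on the partial campaign.

Tables can be computed bottom-up. Write $R^\sigma$ for the assignment that gives $u$ the messages recorded for $u$ in $\sigma$, together with $R_{u'}$ for every $u'$ that reaches $u$ in $\sigma$, including $u$ itself. Leaves and the introduction of an isolated voter are immediate. The other cases are as follows.
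\begin{itemize}
\item When an edge is introduced, each state of its arcs and each child interface $\sigma'$ determine $\sigma$ by transitive closure. We add to the entry $(a,\sigma,R)$ the probability of that state times the child's entry $(a,\sigma',R^\sigma)$.
\item At a join, each pair $\sigma_1,\sigma_2$ of child interfaces determines $\sigma$ in the same way. We add to the entry $(a,\sigma,R)$ the product of the children's entries $(a,\sigma_1,R^\sigma)$ and $(a,\sigma_2,R^\sigma)$.
\item When $v$ is forgotten, we choose $I(v)$ and extend $R$ by $R_v=I(v)$. A child interface $\sigma'$ determines $\sigma$ by passing $I(v)$ to the bag voters that $v$ reaches and then deleting $v$. We add to the entry $(a,\sigma,R)$ the child's entry $(a,\sigma',R^{\sigma'})$ times $\lambda^{a(c)}$, where $c=\vote(\pi_v,R^{\sigma'}_v)$.
\end{itemize}
All entries are rationals with polynomially many bits.

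\smallskip\noindent\emph{Lists.}
Let $\eta=\delta/(KN)$, and assume without loss of generality that $B\leq n|C|$. At each node, form all partial campaigns of cost at most $B$ that arise from the lists of its children. Keep one for each combination of a cost and a table rounded down to multiples of $\eta$, and store its exact table. Each list has at most $(B+1)(1+1/\eta)^K$ members, so the running time is polynomial.

Now take any feasible campaign, and visit the nodes from the leaves to the root. When $y$ is visited, the current restriction of the campaign to $V_y$ is among those formed at $y$. Replace it with the representative that was kept. This preserves the cost and, by \eqref{eq:context}, changes each $\mu_a$ by at most $K\eta$. We end with a member of the root list, and each $\mu_a$ has changed by at most $NK\eta=\delta$.
\end{proof}

The reduction of \citet{cflg} uses only arcs of probability $1$. On undirected networks, uncertain edges are needed for hardness.

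\begin{proposition}\label{prop:det}
For fixed $(\phi,|C|)$, an optimal campaign can be computed in polynomial time on undirected networks in which all probabilities are $1$.
\end{proposition}
\begin{proof}
All voters of a connected component receive the same set $R$, which is one of $4^{|C|}$ possibilities. By (P1) we may assume that $R$ contains no opposite messages, so a single seed delivers it at the least possible cost $|R|$. Process the components one at a time, recording the least cost of each attainable vector of tallies. There are at most $(n+1)^{|C|}$ such vectors. Return a campaign for the best vector of cost at most $B$.
\end{proof}

\subsection{Special Cases}
\citet{cflg} single out three revision functions, called pessimistic, optimistic and score-based. The pessimistic function with three candidates and the score-based function with at least four are not least-candidate manipulable, so Theorems~\ref{thm:path} and~\ref{thm:linear} apply to them directly.

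They also prove inapproximability in some three-candidate settings where messages have only one sign. We use the following facts about three candidates, which follow from (P1) and their Table~1. Under all three functions, positive messages alone never take the last candidate to the top, and a voter who receives a positive message on her favorite keeps her vote. Under the pessimistic and score-based functions, negative messages alone never take the last candidate to the top, and negative messages on exactly the first two candidates leave the vote unchanged.

\begin{proposition}
With three candidates, the conclusion of Theorem~\ref{thm:path} holds for each of the three functions if only positive messages are allowed. It holds for the pessimistic and score-based functions if only negative messages are allowed.
\end{proposition}
\begin{proof}
The (Only if) part uses Definition~\ref{def:lcm} only for message sets that the campaign can produce, so it is unchanged. In the (If) part, replace $(c_2,-)$ by $(c_1,+)$ in the positive case, and replace $(c_2,+)$ by $(c_1,-)$ in the negative case. Here $\Pi=\{\alpha,\beta\}$. On these rankings, the two messages now in use have the same effect as before, both separately and together. Relays may now change their votes, which lowers the gain by at most $O(m\log m)$. This is absorbed by increasing the constant $g$ in the choice of $U$.
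\end{proof}

\section{Extensions}
\subsection{Bribed Voters}
A \emph{bribed} seed forwards messages as usual, but her own vote depends only on the messages she sends. \citet{cflg} rule out constant approximations for this variant on directed networks. Theorem~\ref{thm:path} gives an almost linear factor on paths.

\begin{proposition}
Let $(\phi,|C|)$ be not least-candidate manipulable, and fix $\varepsilon\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, election control with bribed seeds has no polynomial-time $n^{-1+\varepsilon}$-approximation, even on undirected paths with probabilities in $\{1/2,1\}$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:path} with $\varepsilon/3$. For a feasible campaign, the two variants differ in at most $B$ votes, so the two gains differ by at most $2B\leq2n^{\varepsilon/3}$. In case (a), an $n^{-1+\varepsilon}$-approximation has gain at least $n^{-1+\varepsilon}(n^{1-\varepsilon/3}-2n^{\varepsilon/3})$ with bribed seeds. For large $n$ this exceeds $2n^{\varepsilon/3}$. The same campaign then has positive gain in the original model, which Theorem~\ref{thm:path} excludes.
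\end{proof}

\section{Conclusions and Future Work}
When voters who rank the manipulator's candidate last cannot be converted, the inapproximability of election control does not depend on edge directions, on a complex topology, or on a scarce budget. It already holds on an undirected path with free messages. For a fixed number of candidates, the topology matters for additive error: $\varepsilon n$ is achievable for every $\varepsilon>0$ on networks of bounded treewidth, but not on undirected networks of degree three, unless $\mathsf P=\mathsf{NP}$.

Our reductions use large groups of voters joined by edges of probability $1$, and we do not know what happens when all probabilities are bounded away from $1$. Nor do we know whether a linear gap can occur with an unlimited budget, or on planar networks. Finally, our results concern the expected margin under independent cascades. The corresponding questions on paths for the probability of victory and for the linear threshold model are not settled here.

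\end{document}
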